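# Chain Graph Hypotheses without the Intersection Axiom

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The pairwise and local Markov properties of a chain graph consist of statements saying that some variables in one chain component are independent of certain others, given all remaining variables outside the future of the component. We study lists of such statements which contain the local property. Under the intersection axiom every such list is equivalent to the Markov property of a chain graph. We ask what a list implies when the axiom is dropped, for distributions on finite state spaces of arbitrary size. If the components form a linear dependence chain, we give a necessary and sufficient criterion in terms of a table with at most $2^n$ rows, $n$ being the number of variables. Implication and Markov equivalence of lists are then EXPTIME-complete, already for two components. If the components are only partially ordered, both problems are undecidable, already for five components.

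*Key words:* block-recursive models, chain graphs, conditional independence, dependence chain, implication problem, intersection axiom, Markov equivalence.

## Introduction

This paper is prompted by the way a graphical chain model is put together (Lauritzen & Wermuth, 1989). The variables are arranged in ordered blocks, and for the responses in each block one states which of the concurrent and earlier variables can be dispensed with. Frydenberg (1990) showed that such hypotheses add up to a chain graph, that consequences can be read off by separation, and that Markov equivalence is decided by adjacencies and minimal complexes. He also showed that it is immaterial whether the hypotheses refer to a linear dependence chain or to the partial order given by the graph.

These results assume the intersection axiom, which may fail in the presence of structural zeros or logical relations between variables. The hypotheses still make sense, but a response can now have several minimal sets of regressors, and a list of hypotheses is no longer summarized by a set of missing edges. What does such a list imply, and when do two lists define the same model?

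We answer this for finite state spaces, whose sizes are not fixed in advance. Along a linear dependence chain the graph can be replaced by a table of at most exponential size, which decides every implication. No polynomial criterion can do the same, since the problem is complete for exponential time. For the partial order of a general chain graph there is no decision procedure at all. So the distinction that is immaterial under the intersection axiom separates, without it, a decidable problem from an undecidable one.

Two special cases are classical. For a single block the statements are saturated, that is, they involve all the variables, and the semi-graphoid axioms are complete (Malvestuto, 1992; Geiger & Pearl, 1993). For univariate blocks with one statement each, d-separation is complete (Geiger, Verma & Pearl, 1990). Matúš (1992) compared the undirected Markov properties without the intersection axiom.

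Unrestricted conditional independence implication is undecidable (Li, 2023; Kühne & Yashfe, 2022), as is its database analogue (Herrmann, 1995). The closest result to ours is that of Li (2024), who proved undecidability for the statements of two directed acyclic graphs. There the two graphs are not required to respect a common order. Here every statement respects one given order and involves everything outside the future of its response.

We borrow three ideas. Our table is a compressed form of the chase of database theory (Aho, Beeri & Ullman, 1979; Maier, Mendelzon & Sagiv, 1979), which Wong (1996) applied to probabilistic dependencies. Reading independence statements as functional dependencies between conditional distributions is a device of Li (2024). Word problems were used by Herrmann, by Li, and by Kühne & Yashfe.

The paper is arranged as follows. Section 1 introduces the statements, and section 2 reviews the case where the intersection axiom holds. The criterion for dependence chains is proved in section 3. Section 4 shows how statements within one component can be used to compute with equivalence relations. This is applied to Markov equivalence for dependence chains in section 5 and for general chain graphs in section 6. Section 7 discusses consequences and limitations.

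## 1. Statements on a chain graph

Let $V$ be a set of $n$ vertices. A *chain graph* $G$ on $V$ has lines and arrows, and no cycle that contains an arrow can be traversed respecting the arrows. Its *chain components* are the connected components formed by the lines. The *future* $\phi(\tau)$ of a component $\tau$ consists of the vertices that can be reached from $\tau$ by a path which respects the arrows and uses at least one. We put $W_\tau=V\setminus\phi(\tau)$. The *boundary* $bd(\alpha)$ consists of the vertices joined to $\alpha$ by a line or by an arrow pointing to $\alpha$, and $cl(\alpha)=bd(\alpha)\cup\{\alpha\}$.

A *distribution* $P$ will always be a probability measure on a product $\times_{\alpha\in V}\mathcal X_\alpha$ of finite sets. We write $P_A$ for a marginal and $p_A$ for its mass function. Conditional independence is symmetric (CI1) and satisfies

(CI2) $A\perp B\cup C\mid D$ implies $A\perp B\mid D$;

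(CI3) $A\perp B\cup C\mid D$ implies $A\perp B\mid C\cup D$;

(CI4) $A\perp B\mid D$ and $A\perp C\mid B\cup D$ imply $A\perp B\cup C\mid D$.

The *intersection axiom* holds for strictly positive distributions but not in general:

(CI5) $A\perp B\mid C\cup D$ and $A\perp C\mid B\cup D$ imply $A\perp B\cup C\mid D$.

A *statement at* $\tau$ is a triple $(A,B\mid C)$ of disjoint sets with $A\cup B\cup C=W_\tau$ and $A\subseteq\tau$. It is satisfied by $P$ if $A\perp B\mid C$. We shall use this in the following form.

(S) Whenever two points $x,x'$ in the support of $P_{W_\tau}$ agree on $C$, the conditional distributions of $X_A$ given $X_{B\cup C}=x_{B\cup C}$ and given $X_{B\cup C}=x'_{B\cup C}$ are equal.

The *local Markov property* of $G$ consists of the statements $(\{\alpha\},W_\tau\setminus cl(\alpha)\mid bd(\alpha))$ for $\alpha\in\tau$. A *list* on $G$ is a set $\mathcal L$ of statements which contains these. The list *implies* $I\perp J\mid S$, where $I,J,S$ are any disjoint subsets of $V$, if this holds for every distribution satisfying $\mathcal L$. Two lists are *Markov equivalent* if they are satisfied by the same distributions.

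If all pairs of vertices are adjacent, the components form a *dependence chain* $V(1),\dots,V(K)$. Then the local property is void, and $W_{V(k)}$ is $W(k)=V(1)\cup\dots\cup V(k)$. In this case we speak of a list on a dependence chain.

Finally, a *table* on $W\subseteq V$ is a finite set of *rows*, each assigning a symbol to every column $\alpha\in W$. A *valuation* $h$ of a table in $P$ consists of maps $h_\alpha$ from the symbols of column $\alpha$ to $\mathcal X_\alpha$, such that $h(r)$ lies in the support of $P_W$ for every row $r$.

## 2. Lists under the intersection axiom

Let $G_{\mathcal L}$ be obtained from $G$ by deleting, for each $(A,B\mid C)$ in $\mathcal L$, the edges between $A$ and $B$. The following is a restatement of results in Frydenberg (1990), to which we refer for anterior sets, moral graphs and the global Markov property.

**Proposition 2.1**
*A distribution fulfilling* (CI5) *satisfies $\mathcal L$ if and only if it is globally $G_{\mathcal L}$-Markovian.*

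*Proof.* By (CI3) and (CI5), a statement at $\tau$ is equivalent to the relations $\alpha\perp\beta\mid W_\tau\setminus\{\alpha,\beta\}$ for $\alpha\in A$ and $\beta\in B$. The pairs arising from $\mathcal L$ are those with $\alpha\in\tau$ and $\beta\in W_\tau$ which are not adjacent in $G_{\mathcal L}$. Collecting them by $\alpha$, we see that $\mathcal L$ is equivalent to the relations $\alpha\perp W_\tau\setminus cl(\alpha)\mid bd(\alpha)$, with boundaries taken in $G_{\mathcal L}$.

These follow from the global property, because $W_\tau$ is anterior in $G_{\mathcal L}$ and moralizing it adds no edge at $\alpha$. Conversely, arrange the components of $G$ in a dependence chain compatible with the arrows. By (CI2) the relations give the local property along this chain, and Frydenberg's theorem 3.5 states that under (CI5) this is equivalent to the global property. □

For every chain graph there is a strictly positive discrete distribution with exactly the independencies of the global property (Studený & Bouckaert, 1998). Hence, among strictly positive distributions, implication and equivalence of lists are decided in polynomial time by separation. From now on (CI5) is not assumed.

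## 3. A criterion for dependence chains

Fix a list $\mathcal L$ on a dependence chain and a set $S\subseteq V$. A table on $W(k)$ is *closed* if, for every statement $(A,B\mid C)$ of $\mathcal L$ at $V(k)$ and any rows $r,r'$ agreeing on $C$, it contains the row which equals $r'$ on $A$ and $r$ elsewhere.

We shall construct closed tables $T_k$ on $W(k)$, each projecting onto the previous one. Each has two distinguished rows $\mathbf 0$ and $\mathbf 1$ which agree on $S\cap W(k)$. Each column carries an involution of its symbols, written with a bar. Together these map the table to itself and interchange $\mathbf 0$ and $\mathbf 1$. The table $T_0$ consists of the empty row. Suppose that $T_{k-1}$ is given.

First we divide $V(k)$ into *atoms*. Start with $V(k)$ as the only part. If a part is disjoint from $C$ and meets both $A$ and $B$ for some statement at $V(k)$, split it accordingly, and repeat. In the end every atom $M$ and every statement at $V(k)$ satisfy

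$$M\subseteq A\quad\text{or}\quad M\subseteq B\quad\text{or}\quad M\cap C\ne\emptyset. \tag{1}$$

Under any $P$ satisfying $\mathcal L$, the atoms are mutually independent given $X_{W(k-1)}$. Indeed, when a part $M$ is split, (CI3) gives $M\cap A\perp M\cap B\mid W(k)\setminus M$, and by induction the conditional distribution of $X_M$ appearing here depends on $X_{W(k-1)}$ only.

For each atom $M$ we maintain two objects. One is an equivalence relation $\sim_M$ on $T_{k-1}$, invariant under the bar, whose classes are written $[t]$. The other is a partition of $M\setminus S$ into a *fixed part* $D_M$, possibly empty, and some non-empty *free parts*. Initially $\sim_M$ is equality and $D_M=M\setminus S$.

These objects determine a *current table*. The symbols in the columns of $M$ are the pairs $\sigma=(\kappa,i)$, where $\kappa$ is a class of $\sim_M$ and $i\in\{0,1\}$, and we put $\bar\sigma=(\bar\kappa,1-i)$. The symbols $o=([\mathbf 0],0)$ and $\bar o=([\mathbf 1],1)$ are called *special*. In the columns of $M\cap S$ they are identified with each other. Define sets $Y(\sigma)$ of tuples on $M$ as follows.

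- If $\sigma$ is not special, $Y(\sigma)$ contains only the tuple with $\sigma$ in every column.
- If $\sigma$ is special, $Y(\sigma)$ contains the tuples which equal $\sigma$ on $D_M\cup(M\cap S)$ and which, on each free part, are either $o$ throughout or $\bar o$ throughout.

The current table consists of all $(t,y)$ with $t\in T_{k-1}$ and $y_M\in Y([t],0)\cup Y([t],1)$ for every atom $M$. The row $\mathbf 0$ is extended by $o$ and the row $\mathbf 1$ by $\bar o$. Note that two different tuples on $M$ can agree in some column only if both consist of special symbols.

Now apply the following steps, in any order, as long as possible. In each of them $(A,B\mid C)$ is a statement at $V(k)$, $M$ is an atom, and $r=(t,y)$ and $r'=(t',y')$ are rows of the current table agreeing on $C$.

(R1) If $M\subseteq A$ and $t\not\sim_M t'$, merge the classes of $t$ and $t'$, and those of $\bar t$ and $\bar t'$.

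(R2) If a free part is disjoint from $C$ and meets both $A$ and $B$, split it accordingly.

(R3) If $M$ meets $C$, $D_M$ meets $A$, and $y$ and $y'$ differ on $D_M$, remove $D_M\cap A$ from $D_M$ and make it a free part.

The final current table is $T_k$, and we put $T=T_K$.

*Example.* Let $V(1)=\{a\}$ and $V(2)=\{b,c\}$, with the statements $b\perp a\mid c$ and $c\perp a\mid b$. The only atom of $V(2)$ is $\{b,c\}$. For $S=\emptyset$ no step applies, and $T$ has four rows, in which $b$ and $c$ carry the same symbol and this symbol determines $a$. This is the usual counter-example to (CI5). For $S=\{c\}$ the rows $\mathbf 0$ and $\mathbf 1$ agree on $c$, so (R3) frees $\{b\}$ and two rows are added. □

**Lemma 3.1**
*The table $T_k$ is closed and has at most $2^{\#W(k)}$ rows. The whole construction takes time polynomial in $2^n$ and $\#\mathcal L$.*

*Proof.* Let $(t,y)$ and $(t',y')$ agree on $C$, and let $y''$ equal $y'$ on $A$ and $y$ elsewhere. We must show that $y''_M\in Y([t],0)\cup Y([t],1)$ for each atom $M$. This is clear if $M\cap A=\emptyset$ or $y_M=y'_M$. If $M\subseteq A$ it holds because (R1) does not apply.

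In the remaining case $M$ meets $C$, by (1), so $y_M$ and $y'_M$ consist of special symbols and agree on $M\cap S$. On a free part that meets $C$ they agree, and any other free part lies within $A$ or within $B$, by (R2). On $D_M$ they either agree or, by (R3), $D_M\cap A=\emptyset$. Hence $y''_M$ lies in the same set $Y(\sigma)$ as $y_M$.

If $M\cap S=\emptyset$, different tuples on $M$ differ in every column, so (R3) never creates a free part. Hence every atom has at most $\#M-1$ free parts, and there are at most $2^{\#M}$ choices of $y_M$ for each $t$. This gives the bound on the rows. Each step reduces a number of classes or increases a number of free parts, so at most $n(2^n+1)$ steps are made for each $k$. □

The table only records which combinations of values are forced to be possible. The main point is that it nevertheless controls their probabilities. Let $P$ satisfy $\mathcal L$, fix $s\in\mathcal X_S$, and let $\mu_k$ be the restriction of $P_{W(k)}$, without renormalization, to the points that agree with $s$ on $S\cap W(k)$.

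Given a valuation $h$ of $T_{k-1}$, let $q^t_M$ be the conditional distribution of $X_M$ given $X_{W(k-1)}=h(t)$. Call $h$ *live* if, for every atom $M$, both $q_M^{\mathbf 0}$ and $q_M^{\mathbf 1}$ give positive probability to the value $s_{M\cap S}$.

**Lemma 3.2**
*If $h$ is live, the following hold for every atom $M$ throughout the construction of $T_k$:*

*(a) $t\sim_M t'$ implies $q_M^t=q_M^{t'}$;*

*(b) there are probability functions $f_F$, one for each free part $F$, and functions $g_{\mathbf 0},g_{\mathbf 1}$ such that*

$$q_M^{j}(s_{M\cap S},x_{M\setminus S})=g_j(x_{D_M})\prod_F f_F(x_F),\qquad j=\mathbf 0,\mathbf 1 .$$

*Proof.* Both hold initially. Suppose that they hold at some moment. For each atom and each $\sigma=([t],i)$ choose $z^\sigma\in\mathcal X_M$ with $q^t_M(z^\sigma)>0$, in such a way that $z^o$ and $z^{\bar o}$ agree with $s$ on $M\cap S$. This is possible because $h$ is live. Put

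$$h_\alpha(\sigma)=z^\sigma_\alpha,\qquad\alpha\in M. \tag{2}$$

By (a), (b) and the conditional independence of the atoms, this extends $h$ to a valuation of the current table. Consider the next step, and put $x=h(r)$ and $x'=h(r')$. These points lie in the support of $P_{W(k)}$ and agree on $C$.

In (R1), the conditional distribution of $X_A$ given $X_{B\cup C}=x_{B\cup C}$ has $M$-marginal $q^t_M$. So (S) gives $q^t_M=q^{t'}_M$. The same argument applies to the rows $\bar r$ and $\bar r'$, which also agree on $C$.

In (R2), let $F$ be the part that is split. By (CI3) we have $F\cap A\perp F\cap B\mid W(k)\setminus F$. The distribution of $X_F$, given that the other variables equal their values in $h(\mathbf 0)$, is $f_F$. Hence $f_F$ is the product of its two marginals.

In (R3), write $D=D_M$. The tuples $y_M$ and $y'_M$ are different and agree in some column, so they consist of special symbols. We may assume that $y$ equals $o$ on $D$ and $y'$ equals $\bar o$ on $D$. Then $t\sim_M\mathbf 0$, $t'\sim_M\mathbf 1$ and $D\cap C=\emptyset$, and both $x$ and $x'$ agree with $s$ on $M\cap S$.

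Put $C'=C\cup(A\cap M\cap S)$. Then $x_{C'}=x'_{C'}$, and (CI2) and (CI3) give $D\cap A\perp B\mid C'$. The set $E=(B\setminus D)\cup C'$ contains $W(k-1)$ and $M\cap S$ and is disjoint from $D$. So by (a) and (b), the distribution of $X_D$ given $X_E=x_E$ is proportional to $g_{\mathbf 0}$, and that given $X_E=x'_E$ is proportional to $g_{\mathbf 1}$.

By the independence just noted, each of these two distributions is the product of a distribution on $\mathcal X_{D\cap B}$ and one and the same distribution on $\mathcal X_{D\cap A}$, namely that of $X_{D\cap A}$ given $X_{C'}=x_{C'}$. We take the latter as $f_{D\cap A}$, and (b) is preserved. □

**Lemma 3.3**
*For each $k$ there is a measure $\nu_k$ on the valuations of $T_k$ such that, for every row $r$ agreeing with $\mathbf 0$ on $S\cap W(k)$, the image of $\nu_k$ under $h\mapsto(h(r),h(\bar r))$ is $\mu_k\otimes\mu_k$.*

*Proof.* Induction on $k$, starting from a unit mass for $k=0$. To define $\nu_k$, take $h$ according to $\nu_{k-1}$ and discard it if it is not live. For all atoms $M$ and all $\sigma=([t],i)$, draw $z^\sigma$ independently from $q^t_M$. Discard the outcome if some $z^o$ or $z^{\bar o}$ disagrees with $s$ on $M\cap S$. Otherwise extend $h$ by (2). We do not renormalize after discarding.

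Let $r=(t,y)$ be as in the lemma and let $h$ be live. We claim that, for each atom, the pair $(h(y_M),h(\bar y_M))$ has as its measure the product of $q^t_M$ and $q_M^{\bar t}$, both restricted to agreement with $s$ on $M\cap S$.

If $y_M$ is given by a symbol $\sigma$ that is not special, then $M\cap S=\emptyset$ by the assumption on $r$. The pair is $(z^\sigma,z^{\bar\sigma})$ with $\sigma\neq\bar\sigma$, and the claim holds. If $y_M\in Y(o)$ and $t\sim_M\mathbf 0$, the pair arises from $(z^o,z^{\bar o})$ by interchanging the two values on some free parts. By lemma 3.2(b) this preserves the measure. The case where $y_M\in Y(\bar o)$ and $t\sim_M\mathbf 1$ is symmetric.

If the claimed product measures were used for all $h$, live or not, the induction hypothesis for the row $t$ would give exactly $\mu_k\otimes\mu_k$. Hence the image measure for $r$ is at most $\mu_k\otimes\mu_k$. For $r=\mathbf 0$ there is equality, since for an $h$ that is not live one of the products vanishes. So $\nu_k$ has the same total mass as $\mu_k\otimes\mu_k$, and equality holds for every $r$. □

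Let $P^*$ be the distribution on the rows of $T$ obtained by choosing, for $k=1,\dots,K$, uniformly among the rows of $T_k$ that extend the row already chosen in $T_{k-1}$.

**Theorem 3.4**
*Let $\mathcal L$ be a list on a dependence chain, let $I,J,S$ be disjoint subsets of $V$, and let $T$ and $P^*$ be constructed from $\mathcal L$ and $S$. Then $P^*$ satisfies $\mathcal L$, and the following are equivalent:*

*(i) $\mathcal L$ implies $I\perp J\mid S$;*

*(ii) $I\perp J\mid S$ holds under $P^*$;*

*(iii) some row of $T$ agrees with $\mathbf 0$ on $I\cup S$ and with $\mathbf 1$ on $J$.*

*Proof.* Consider a statement at $V(k)$. As $W(k-1)\subseteq B\cup C$, the distribution of $X_A$ given $X_{B\cup C}$ under $P^*$ is uniform on the tuples which complete a row of $T_k$. Since $T_k$ is closed, this set of tuples depends on $X_C$ only. So $P^*$ satisfies $\mathcal L$, and (i) implies (ii). The rows $\mathbf 0$ and $\mathbf 1$ have positive probability and agree on $S$, so (ii) implies (iii).

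Let $r$ be a row as in (iii), let $P$ satisfy $\mathcal L$ and fix $s$. For every valuation,

$$(h(r)_I,h(r)_J)=(h(\mathbf 0)_I,h(\mathbf 1)_J).$$

We compute the image of $\nu_K$ under each side by lemma 3.3, applied to $r$ on the left and to $\mathbf 0$ on the right. This gives

$$p_{I\cup J\cup S}(x_I,x_J,s)\,p_S(s)=p_{I\cup S}(x_I,s)\,p_{J\cup S}(x_J,s),$$

which proves (i). □

## 4. Rules within a terminal component

Let $Z$ be a chain component with empty future and put $V_0=V\setminus Z$. For $z\in Z$ and $C\subseteq V\setminus\{z\}$, the *rule* $C\to z$ is the statement $(\{z\},V\setminus(C\cup\{z\})\mid C)$. A *program* is a set of rules, including $V_0\to z$ for all $z\in Z$, together with a subset $S\subseteq Z$.

We fix a set $N\subseteq V_0$ of *bits*. In the rest of the paper $\Omega$ denotes a table on $V_0$ whose projection to $N$ is all of $\{0,1\}^N$. It has distinguished rows $\mathbf 0$ and $\mathbf 1$ lying over the two constant strings.

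A program determines equivalence relations on $\Omega$. For $\alpha\in V_0$ let $\approx_\alpha$ be agreement in column $\alpha$. Let $(\sim_z)_{z\in Z}$ be the least family of equivalence relations such that

$$\bigcap_{\alpha\in C}\approx_\alpha\ \subseteq\ \sim_z\qquad\text{for every rule }C\to z. \tag{3}$$

Here $\approx_z$ equals $\sim_z$ if $z\notin S$, and is $\sim_z$ with the classes of $\mathbf 0$ and $\mathbf 1$ merged if $z\in S$. The conditions are monotone, so a least family exists.

**Lemma 4.1**
*Let $z^*\in Z\setminus S$, and suppose that each $z\in S\cup\{z^*\}$ has a rule $C\to z$ with $C\subseteq N$.*

*(i) If $\mathbf 0\not\sim_{z^*}\mathbf 1$ in $\Omega$, then any distribution of $X_{V_0}$ with support $\Omega$ extends to one which satisfies the program but not the rule $S\to z^*$.*

*(ii) Let $P$ satisfy the program. Suppose that for any $x,x'$ in its support there are a table $\Omega$ with $\mathbf 0\sim_{z^*}\mathbf 1$ and a valuation $h$ of $\Omega$ such that $h(\mathbf 0)_N=x_N$ and $h(\mathbf 1)_N=x'_N$. Then $P$ satisfies $S\to z^*$.*

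*Proof.* For (i), let $X_z$ be the $\approx_z$-class of $X_{V_0}$. By (3), $X_z$ is a function of $X_C$ for each rule $C\to z$, so the rules hold. The rows $\mathbf 0$ and $\mathbf 1$ give the same value of $X_S$ but different values of $X_{z^*}$. Hence $S\to z^*$ fails by (S).

For (ii), let $x$ and $x'$ agree on $S$, and let $q^t_z$ be the distribution of $X_z$ given $X_{V_0}=h(t)$. The rules $V_0\to z$ make the $X_z$ mutually independent given $X_{V_0}$. For $z\in S\cup\{z^*\}$ the conditional distribution depends on the bits only. So for these $z$, $q_z^{\mathbf 0}$ and $q_z^{\mathbf 1}$ are the conditional distributions at $x$ and $x'$. In particular both give positive probability to $x_z$ when $z\in S$.

We check that the relations $q_z^t=q_z^{t'}$, in place of $\sim_z$, satisfy (3). If $t$ and $t'$ are related by the left-hand side, then $h(t)$ and $h(t')$ agree on $C\cap V_0$, and for each $\alpha\in C\cap Z$ the supports of $q^t_\alpha$ and $q^{t'}_\alpha$ meet. So $h(t)$ and $h(t')$ extend to points in the support of $P$ that agree on $C$, and (S) gives $q_z^t=q_z^{t'}$.

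By minimality $q_{z^*}^{\mathbf 0}=q_{z^*}^{\mathbf 1}$. This is (S) for the rule $S\to z^*$. □

*Example.* Let $V(1)=N=\{a,b,c\}$ be declared mutually independent, let $V(2)=Z=\{z_1,z_2,z^*\}$ and $S=\{z_1,z_2\}$, and take the rules

$$\{a,b\}\to z_1,\quad\{b,c\}\to z_2,\quad\{z_1,c\}\to z^*,\quad\{a,c\}\to z^*,\quad\{a,z_2\}\to z^* .$$

On $\Omega=\{0,1\}^3$ the last three rules give $000\sim_{z^*}110\sim_{z^*}100\sim_{z^*}111$. The support of $P_N$ is a product set, so lemma 4.1(ii) shows that $z^*\perp(a,b,c)\mid(z_1,z_2)$ is implied.

This cannot be derived from (CI1) to (CI4). To see this, assign to $a,b,c,z_1,z_2$ the subspaces

$$\langle e_1,e_2\rangle,\quad\langle e_3\rangle,\quad\langle e_4,e_5\rangle,\quad\langle e_1,e_2+e_3\rangle,\quad\langle e_5,e_4+e_3\rangle$$

of $\mathbb R^5$, and let $\operatorname{rk}(X)$ be the dimension spanned by a set $X$ of these variables. Let $\mathcal F$ consist of the sets of rank 5 and the three pairs $\{z_1,c\},\{a,c\},\{a,z_2\}$. These pairs have rank 4, and their proper supersets have rank 5. Following Crapo (1965), put $\operatorname{rk}(X\cup\{z^*\})=\operatorname{rk}(X)$ for $X\in\mathcal F$, and $\operatorname{rk}(X)+1$ otherwise.

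The extension is monotone and submodular. The only case needing a check is that of $X,X'\in\mathcal F$ with $X\cap X'\notin\mathcal F$, and there the original submodular inequality is strict. The relation defined by

$$\operatorname{rk}(A\cup C)+\operatorname{rk}(B\cup C)=\operatorname{rk}(A\cup B\cup C)+\operatorname{rk}(C)$$

therefore obeys (CI1) to (CI4). It contains all the premises, but not the conclusion, since $\{z_1,z_2\}\notin\mathcal F$. □

We say that a program *defines* the relations $\approx_z$. New relations are defined by adding new vertices to $Z$, and the following constructions work in the same way for every $\Omega$. We write $\vee$ for the join of equivalence relations.

- A rule $C\to z$ with $C\subseteq V_0$ defines agreement on $C$. In particular we get $E_I$, agreement on $N\setminus I$, for $I\subseteq N$.
- The rule $\{z',z''\}\to z$ defines the intersection of two relations, and the two rules $\{z'\}\to z$ and $\{z''\}\to z$ define their join.
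- If the rules for $z$ refer to vertices that are themselves defined from $z$, we get the least solution of the corresponding inclusions.
- For non-empty $I\subseteq N$, take $z\in S$ with the rule $I\to z$ and intersect with $E_I$. This defines the relation $F_I$, under which two bit strings are related if they are equal, or if they agree outside $I$ and are both constant on $I$.

Only the last construction puts vertices in $S$. Relations that depend only on the bit strings can be intersected and joined on $\{0,1\}^N$, because $\Omega$ projects onto this set.

**Lemma 4.2**
*Let $a,e,m$ be distinct bits. With a bounded number of vertices one can define the relation "the bit strings are equal, or they differ only at $m$ and have $t_a=t_e$", and the same relation with $t_a\ne t_e$.*

*Proof.* The relations below leave all other bits unchanged, so we display only $(t_a,t_e,t_m)$. The only non-trivial class of $F_{ae}\vee F_{aem}$ is $\{000,001,110,111\}$. Intersecting with $E_m$ gives the first relation.

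Interchanging $a$ and $m$ gives a relation with non-trivial classes $\{000,100\}$ and $\{011,111\}$. Its join with $F_{am}$ has the non-trivial classes $\{000,100,101\}$ and $\{010,011,111\}$. Intersecting with $E_m$ leaves $\{100,101\}$ and $\{010,011\}$, which is the second relation. □

## 5. Markov equivalence for dependence chains

The lower bound uses the following problem. A *pattern* is an assignment of binary values to some of $d$ positions. For $w\in\{0,1\}^d$ and a pattern $q$, let $w[q]$ be $w$ overwritten by $q$. We are given a word $w_0$ and a set of clauses $(p;q_1,\dots,q_l)$, where $l\ge0$ and the entries are patterns. Let $\mathrm{Win}$ be the least set which contains $w$ whenever, for some clause, $w$ matches $p$ and all the words $w[q_j]$ are in the set. The problem is to decide whether $w_0\in\mathrm{Win}$.

This problem is EXPTIME-hard, because alternating polynomial space equals exponential time (Chandra, Kozen & Stockmeyer, 1981). Indeed, encode the configurations of an alternating machine by bits for the tape and indicator bits for the state and the head position. For each state, position and scanned symbol, use one clause for each move if the state is existential, one clause containing all the moves if it is universal, and a clause with $l=0$ if it is accepting.

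**Theorem 5.1**
*For lists on a dependence chain, implication and Markov equivalence are EXPTIME-complete. They remain so for chains with two blocks and, in the case of equivalence, for lists differing in one statement.*

*Proof.* Implication is decided in exponential time by lemma 3.1 and theorem 3.4. Equivalence is decided by testing each statement of either list against the other list.

For hardness, let $V(1)=N=\{a_1,\dots,a_d,e,m\}$, with the statements $(\{a\},N\setminus\{a\}\mid\emptyset)$ for $a\in N$. The block $V(2)=Z$ will carry a program, and $\Omega=\{0,1\}^N$. To a row $t$ we associate the word $w(t)=(t_{a_i}+t_e \bmod 2)_{i\le d}$. For $Q\subseteq\{0,1\}^d$ let $\langle Q\rangle$ relate $t$ and $t'$ if they are equal, or if they differ only at $m$ and $w(t)\in Q$. Intersections and joins of these relations correspond to intersections and unions of sets.

Identify a pattern $q$ with the set of words matching it. Then $\langle q\rangle$ is the intersection of $E_m$ with relations from lemma 4.2. If $I$ is the set of bits assigned by $q$, we have

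$$\big((\langle Q\rangle\cap\langle q\rangle)\vee E_I\big)\cap E_m=\langle\{w:w[q]\in Q\}\rangle . \tag{4}$$

To see this, note that the join preserves all bits outside $I\cup\{m\}$ and allows those in $I$ to be changed freely. It allows $m$ to be changed exactly when some choice of the bits in $I$ gives a word in $Q$ that matches $q$, and the only candidate is $w[q]$.

Introduce a vertex $z$. For each clause, require $\approx_z$ to contain the intersection of $\langle p\rangle$ with the left-hand sides of (4) for $q_1,\dots,q_l$, where $\approx_z$ takes the place of $\langle Q\rangle$. Iterating from equality, which is $\langle\emptyset\rangle$, we see that the least solution is $\langle\mathrm{Win}\rangle$. Finally let $z^*$ define the join of $\approx_z\cap\,\langle\{w_0\}\rangle$ with agreement at $m$, the latter through the rule $\{m\}\to z^*$. Then $\mathbf 0\sim_{z^*}\mathbf 1$ if and only if $w_0\in\mathrm{Win}$.

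Let $\mathcal L$ be the resulting list, which has polynomial size. If $w_0\notin\mathrm{Win}$, lemma 4.1(i) applied to the uniform distribution on $\Omega$ shows that $\mathcal L$ does not imply $S\to z^*$. If $w_0\in\mathrm{Win}$, lemma 4.1(ii) shows that it does. The required valuation sends $0$ and $1$ in column $a$ to $x_a$ and $x'_a$, which is possible because the support of $P_N$ is a product set. Thus $\mathcal L$ and $\mathcal L\cup\{S\to z^*\}$ are Markov equivalent if and only if $w_0\in\mathrm{Win}$. □

## 6. Markov equivalence for general chain graphs

We now consider chain graphs with five components $N_0$, $\{b\}$, $U=\{u_1,u_2\}$, $U'=\{u_1',u_2'\}$ and $Z$, ordered as follows:

$$N_0\longrightarrow U\longrightarrow Z\longleftarrow U'\longleftarrow\{b\}.$$

Each component is complete. All arrows are present from $N_0$ to $U$, from $b$ to $U'$, and from $V_0=V\setminus Z$ to $Z$, and there are no others. The bits are $N=N_0\cup\{b\}$, and $N_0$ contains two distinguished bits $e$ and $m$.

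The list will consist of a program on $Z$ and the *base statements*. These are the local Markov property together with

$$a\perp (N_0\setminus\{a\})\cup\{b\}\cup U',\qquad a\in N_0 . \tag{5}$$

Note that the local property includes $b\perp N_0\cup U$. So each of the two branches is unaffected by the input of the other, which is the no-signalling condition of Popescu & Rohrlich (1994). We shall use the fact that permutations can be hidden in the joint behaviour of the branches.

A *cover* consists of a non-empty finite set $\Phi$ and permutations $g_\xi$ of $\Phi$, acting on the right, for $\xi\in\{0,1\}^{N_0}$. Its table $\Omega$ has one row for each triple $(\xi,y,f)$ with $y\in\{0,1\}$ and $f\in\Phi$. This row has $\xi$ on $N_0$, $y$ at $b$, the symbol $(\xi,f)$ in both columns of $U$, and the symbol $(y,f')$ in both columns of $U'$, where

$$f'=f\ \text{ if }y=\xi_e,\qquad f'=fg_\xi\ \text{ otherwise.}$$

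Any two rows over the constant strings serve as $\mathbf 0$ and $\mathbf 1$.

**Lemma 6.1**
*(i) The uniform distribution on the table of a cover satisfies the base statements.*

*(ii) If $P$ satisfies the base statements and $x,x'$ are in its support, there are a cover and a valuation of its table which sends $0$ and $1$ in each column $a\in N$ to $x_a$ and $x'_a$.*

*Proof.* In (i) the bits are independent, and given the bits each of $f$ and $f'$ is uniform. This gives (5) and the local statements at $N_0$ and $b$. The local statements at $U$ and $U'$ hold because each variable there equals its neighbour. Those at $Z$ are void.

In (ii) the bits are independent under $P$, so each string $(\xi,y)$ names a value of $X_N$ with positive probability. Let $\pi_{\xi,y}$ be the conditional distribution of $(X_U,X_{U'})$ given this value. By the base statements its first marginal does not depend on $y$, and its second marginal does not depend on $\xi$.

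These conditions, the normalizations and the vanishing outside the supports form a linear system with integer coefficients. Rational solutions are dense among its real solutions, so there is a rational solution which is positive on the same supports. Multiplying by a common denominator $d$, we get arrays $\lambda_{\xi,y}$ of non-negative integers with sum $d$ and the same two marginal properties. Let $\Phi=\{1,\dots,d\}$.

For each $y$ choose $\psi'_y:\Phi\to\mathcal X_{U'}$ which takes each value as often as the second marginal prescribes. For each $\xi$, and $y=\xi_e$, choose $\psi_\xi:\Phi\to\mathcal X_U$ so that the pairs $(\psi_\xi(f),\psi'_y(f))$ have the multiplicities $\lambda_{\xi,y}$. For the other value of $y$, the maps $\psi_\xi$ and $\psi'_y$ have the two marginals of $\lambda_{\xi,y}$. So there is a permutation $g_\xi$ for which the pairs $(\psi_\xi(f),\psi'_y(fg_\xi))$ have these multiplicities. Sending $(\xi,f)$ to $\psi_\xi(f)$ and $(y,f')$ to $\psi'_y(f')$ gives the valuation. □

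We call $t_e$ the *sheet* of a row $t$, and $(t_a+t_e\bmod 2)_{a\in N\setminus\{e\}}$ its *word*. The word is written $(c,\eta)$, where $\eta$ is the coordinate at $b$. On each sheet the rows are then the triples $(c,\eta,f)$, and we write $g_c$ for the permutation belonging to $c$ on that sheet. Thus $f'=f$ when $\eta=0$, and $f'=fg_c$ when $\eta=1$.

For $c\ne c'$ and a permutation $\pi$ of $\Phi$, which may depend on the sheet, the *link* $[c,\pi,c']$ is the equivalence relation whose non-trivial classes are the pairs $\{(c,0,f),(c',0,f\pi)\}$ on each sheet. Fix distinct $c_0,\dots,c_k$, where $k\ge2$ and $c_0$ and $c_1$ differ at $m$. For a group word $v$ in letters $\theta_1,\dots,\theta_k$, let $\hat v$ be the permutation obtained by substituting $g_{c_i}g_{c_0}^{-1}$ for $\theta_i$.

**Lemma 6.2**
*From $v$ one can compute a program which defines $\Lambda(v)=[c_0,\hat v,c_1]$ in the table of every cover.*

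*Proof.* For distinct words $w,w'$ let $\Pi(w,w')$ relate two rows if they are on the same sheet and their words are equal or are $w$ and $w'$. If $w$ and $w'$ differ in one bit, this is an intersection of relations from lemma 4.2, with that bit in the role of $m$. Otherwise there are two paths from $w$ to $w'$ in the cube without common inner points, obtained by changing the differing bits in opposite orders. Take the join along each path and intersect the two joins. So every $\Pi(w,w')$ is definable.

Write $\Pi_\eta(c,c')=\Pi((c,\eta),(c',\eta))$. From the description of the table we get

$$[c,1,c']=\ \approx_{u'_1}\cap\ \Pi_0(c,c'),$$

$$[c,g_cg_{c'}^{-1},c']=\big((\approx_{u'_1}\cap\ \Pi_1(c,c'))\ \vee\approx_{u_1}\big)\cap\Pi_0(c,c').$$

For the second identity, observe that $\approx_{u_1}$ pairs $(c,0,f)$ with $(c,1,f)$, while the inner intersection pairs $(c,1,f)$ with $(c',1,fg_cg_{c'}^{-1})$.

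Further $[c,\pi,c']=[c',\pi^{-1},c]$, and for distinct $c,c',c''$ we have

$$[c,\pi\pi',c'']=\big([c,\pi,c']\vee[c',\pi',c'']\big)\cap\Pi_0(c,c'').$$

By composing with identity links, one end at a time, a link can be moved to any ordered pair of distinct elements of $\{c_0,\dots,c_k\}$. So the permutations with definable links are closed under products and inverses, and they include the $g_{c_i}g_{c_0}^{-1}$. □

We use the theorem of Slobodskoi (1981) that no algorithm decides, given a finite presentation of a group and a word in its generators, whether the word is trivial in every finite quotient of the group.

**Theorem 6.3**
*Implication and Markov equivalence of lists are undecidable. This holds for lists on chain graphs with five components ordered as above and, in the case of equivalence, for lists differing in one statement.*

*Proof.* Let $\langle\theta_1,\dots,\theta_k\mid R_1,\dots,R_l\rangle$ and a word $\omega$ be given. We may assume $k\ge2$, and we take $N_0$ large enough to provide $c_0,\dots,c_k$. Let $\Delta$ be agreement on $N$. By lemma 6.2 we can define the least equivalence relation $\Xi$ such that

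$$\Xi\supseteq(\Xi\vee\Lambda(v))\cap\Delta\quad\text{for }v=1,\theta_1,\dots,\theta_k,\qquad \Xi\supseteq(\Lambda(R_j)\vee\Lambda(1))\cap\Delta\quad\text{for all }j. \tag{6}$$

Consider one sheet of a cover. Let $\Gamma$ be the group generated by the $\hat\theta_i$, and let $H$ be the normal closure of the $\hat R_j$ in $\Gamma$. We claim that, for $c=c_0$ and $c=c_1$, the relation $\Xi$ relates $(c,0,f)$ and $(c,0,f')$ exactly when $f'\in fH$, and that it relates no other distinct rows.

The relation so described satisfies (6), because $\Gamma$ permutes the orbits of $H$ and each $\hat R_j$ lies in $H$. Conversely, take any solution of (6). The inclusion for $v=1$ shows that it induces the same equivalence $\equiv$ on $\Phi$ over $(c_0,0)$ and over $(c_1,0)$. The inclusions for $v=\theta_i$ show that $\equiv$ is invariant under $\Gamma$, and the last inclusions give $f\equiv f\hat R_j$ for all $f$. Hence $f\equiv f\gamma\hat R_j\gamma^{-1}$ for all $\gamma\in\Gamma$, and the claim follows.

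Let $z^*$ define the join of

$$(\Xi\vee\Lambda(\omega))\cap\Lambda(1) \tag{7}$$

with agreement at $m$, the latter through the rule $\{m\}\to z^*$. The non-trivial classes of (7) are the pairs $\{(c_0,0,f),(c_1,0,f)\}$ with $f\hat\omega\in fH$. The two rows of such a pair differ at $m$. So $\mathbf 0\sim_{z^*}\mathbf 1$ if and only if $f\hat\omega\in fH$ for some $f$ on some sheet.

Let $\mathcal L$ consist of the base statements and this program. Suppose that $\omega$ is trivial in every finite quotient. Since $\Gamma/H$ is such a quotient, $\hat\omega\in H$ on each sheet of each cover. By lemmas 6.1(ii) and 4.1(ii), $\mathcal L$ implies $S\to z^*$.

Suppose instead that $\omega$ is non-trivial in a finite quotient $\Phi$. On both sheets let $g_{c_i}$ be right multiplication by the image of $\theta_i$ for $i\geq1$, and let all other $g_c$ be the identity. Then $H$ is trivial and $\hat\omega$ has no fixed point, so $\mathbf 0\not\sim_{z^*}\mathbf 1$. By lemmas 6.1(i) and 4.1(i), some distribution satisfies $\mathcal L$ but not $S\to z^*$.

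Thus $\mathcal L$ and $\mathcal L\cup\{S\to z^*\}$ are Markov equivalent if and only if $\omega$ is trivial in every finite quotient, and Slobodskoi's theorem completes the proof. □

## 7. Discussion

Polynomial time is a proper subclass of EXPTIME. So theorem 5.1 shows, without any unproved assumption, that no criterion which can be checked in polynomial time describes the consequences of all lists on dependence chains.

Theorem 6.3 excludes more. For fixed state spaces implication is decidable by Tarski's theorem on real closed fields, so the false implications can be enumerated. The true ones therefore cannot, and no effective system of sound inference rules can take the place of (CI1) to (CI5) for lists on general chain graphs.

The results have some bearing on positive distributions too. If a conclusion is not implied in our sense, mix a counter-example with a small amount of the uniform distribution. By continuity this gives strictly positive distributions for which the conditional mutual informations of the premises are arbitrarily small, while that of the conclusion stays bounded away from zero. For dependence chains, theorem 3.4 thus identifies conclusions which may be drawn from exact hypotheses under positivity, but not from approximate ones.

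Three limitations should be noted. First, the lower bounds concern general lists, and say nothing about the complexity of the pairwise or local Markov property taken alone. Secondly, we have not classified the partial orders of components for which implication is decidable. Thirdly, all state spaces have been finite. Lemma 3.2 evaluates conditional distributions at points assembled from different observations. For singular continuous distributions such points may fall in a null set, and we do not know whether theorem 3.4 remains true for them.
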